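\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\bK}{\boldsymbol K}

\title{A short proof of the uniform rate for\\ Markov chains observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aurouet and Patilea estimate the conditional transition matrix of a finite Markov chain from $N$ randomly observed paths. With $p$ continuous covariates, they state the uniform rate $N^{-2/(p+4)}\sqrt{\log N}$. We prove this rate by a compactness argument and one exponential moment. The proof also gives the rate almost surely, and it identifies the limit of the estimator when the embeddability property used in the original argument fails.
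\end{abstract}

\section{Introduction}

Finite Markov chains are a basic model for units that move among a few locations or conditions. Many data sets contain a large number of units, each seen only a few times and at irregular dates. The one-step transition matrix must then be recovered from transitions over random gaps. Barsotti et al.\ \cite{BCER} treat one path with unobserved gaps by exploiting known zeros of the matrix. Aurouet and Patilea \cite{AP} treat many independent paths with observed gaps, and let the matrix $P(z)$ depend on covariates.

For each gap $\ell$, the procedure of \cite{AP} smooths the transition counts with a recursive kernel, normalizes the rows and takes the matrix logarithm. It then turns the logarithm into a generator by the rules of \cite{IRW,KS}, divides by $\ell$ and exponentiates. The results are averaged over $\ell$ with estimated weights. The main theorem, \cite[Corollary 3]{AP}, states that this estimator converges to $P(z)$ at the rate $N^{-2/(p+4)}\sqrt{\log N}$, uniformly in the bandwidth constant and in $z$ away from the boundary.

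The proof in \cite{AP}, the only one we know, carries a rate through each operation in turn. It treats the centered kernel sums by Bernstein's inequality and a grid, and then the ratios, the averaging weights and the bias. It locates the random spectra by Elsner's spectral variation theorem and bounds the Fr\'echet derivative of the logarithm. The bound for the regularization step is asserted without details.

Our goal is to show that the intermediate rates are not needed. The estimator is a fixed function $\Psi$ of the smoothed counts. This function is Lipschitz near the true count densities, which form a compact set. It is also bounded everywhere, since the regularization makes it a stochastic matrix. These two facts imply that, \emph{for every sample}, the error of the estimator is at most a constant times the error of the counts. No random denominator, weight or eigenvalue has to be controlled. The error of the counts is a sum of independent terms, and one exponential moment of the uncentered sum handles its bias, its fluctuations and its supremum. Beyond elementary calculus and probability, we quote only the integral formula for the matrix logarithm.

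One point in the statement needs care. The argument in \cite{AP} uses that $\log P^\ell(z)$ is a generator and that $P(z)=\exp\{\ell^{-1}\log P^\ell(z)\}$. These properties are presented there as consequences of the assumptions. They are not, and without them the theorem can fail (Remark \ref{rem:false}). We prove the rate without assuming them, towards an explicit limit $P^*(z)$ that equals $P(z)$ when they hold. This gives the theorem as intended in \cite{AP}, and in every other case of the model in which the estimator is consistent.

The individual tools are classical. Transferring a rate through a Lipschitz map is a form of the delta method \cite[Chapter 3]{vdV}; see \cite{GTV} for plug-in estimators in finite Markov chains. Our bound on the exponential moment is the usual first step towards Bernstein's inequality, and Laplace transforms of recursive kernel estimators are studied in \cite{MPT}. Bounding a supremum by an integral, which replaces the grid of \cite{AP}, is a standard device in the spirit of \cite{GRR}. Among related results, \cite{EM} gives uniformity in the bandwidth for non-recursive estimators, \cite{EPS} gives pointwise risk bounds for estimators built from smoothed transition counts, and \cite{Davies} shows that the diagonal adjustment produces a nearest generator.

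Section \ref{sec:method} describes the model and Section \ref{sec:est} writes the estimator as a function of the counts. Section \ref{sec:theory} states the results. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Randomly observed Markov chains}

Let $Z=(Z_c,Z_d)$ be a covariate vector with support $\cZ$, where $Z_c\in\mathbb R^p$ is continuous and $Z_d$ is discrete. We write $\PP_z$ and $\EE_z$ for conditioning on $Z=z$. Under $\PP_z$, the process $(X_t)$ is a Markov chain on $\{1,\dots,S\}$ with transition matrix $P(z)$. It is seen at integer times $0=T_0<T_1<\cdots$. Put
\[
Y_k=X_{T_k},\qquad \tau_k=T_k-T_{k-1},\qquad
H_k=(\tau_1,Y_1,\dots,\tau_{k-1},Y_{k-1},\tau_k).
\]

\begin{assumption}\label{as:model}
There are gap probabilities $q_\ell(i;z)$ such that, for all $k\ge1$,
\begin{equation}\label{eq:model}
\PP_z\big(\tau_k=\ell,\,Y_k=j \mid Y_{k-1}=i,\ (\tau_r,Y_r)_{1\le r<k}\big)
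=q_\ell(i;z)\,P^\ell(z)_{ij}.
\end{equation}
\end{assumption}

This is contained in Assumptions 1 to 4 of \cite{AP}. Their Assumption 2 removes the past, their Assumption 4 gives the first factor, and their Assumption 3, averaged over $T_{k-1}$, gives the second. We do not need irreducibility or aperiodicity.

\subsection{Logarithms and roots of the transition matrix}

Let $\cD$ be the set of real $S\times S$ matrices with no eigenvalue in $(-\infty,0]$, and let $\log$ be the principal logarithm on $\cD$. A \emph{generator} is a matrix with nonnegative off-diagonal entries and zero row sums. Fix an integer $L$, and let $\cL\subset\{1,\dots,L\}$ be the nonempty set of gaps used by the estimator.

\begin{assumption}\label{as:spec}
$P^\ell(z)\in\cD$ for all $\ell\in\cL$ and $z\in\cZ$.
\end{assumption}

Assumption 5 of \cite{AP} asks that these spectra stay uniformly away from $(-\infty,0]$. The two further properties used in \cite[Sections 2.2 and 3.1]{AP} are that, for all $\ell\in\cL$ and $z\in\cZ$,
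\begin{equation}\label{eq:E}
\log P^\ell(z)\ \text{is a generator}\qquad\text{and}\qquad
P(z)=\exp\{\ell^{-1}\log P^\ell(z)\}. \tag{E}
\end{equation}
We assume \eqref{eq:E} only where we say so.

\section{Estimation}\label{sec:est}

\begin{assumption}\label{as:data}
The data are $N$ independent copies, indexed by $m$, of $\big(Z,Y_0,(\tau_k,Y_k)_{1\le k\le M}\big)$, where $1\le M\le L$ and $\tau_1\le L$. Given $Z$, the chain and all the observation times, the probability of $\{M\ge k\}$ is a function $a_k(H_k)$ of $H_k$ alone.
\end{assumption}

The first sentence is Assumption 6 of \cite{AP} with the requirement stated just after it. The second makes precise the choice of $M$, which is described informally there. It covers their observation window, for which $\{M\ge k\}=\{T_k\le L\}$, and the stopping rule of their simulations, for which $\{M\ge k\}=\{T_{k-1}<L\}$. It also covers a constant or independent $M$. It excludes selecting a transition according to its endpoint, which would bias the counts.

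The transitions of one path are summarized by the count matrices
\[
(W_\ell)_{ij}=\sum_{k=1}^M\one\{Y_{k-1}=i,\ \tau_k=\ell,\ Y_k=j\}.
\]
Take a product kernel $\bK(v)=\prod_{r=1}^pK(v_r)$, bandwidths $h_m=cm^{-\alpha}$ and weights $\omega_m=m^\beta/\sum_{n=1}^Nn^\beta$. The smoothed counts are
\[
\widehat U_\ell(z;c)=\sum_{m=1}^N\omega_m\,h_m^{-p}\,
\bK\Big(\frac{Z_{m,c}-z_c}{h_m}\Big)\one\{Z_{m,d}=z_d\}\,W_{m,\ell},
\qquad \widehat U=(\widehat U_\ell)_{\ell\in\cL}.
\]

\subsection{The regularized estimator as a function of the counts}

Write $s(\cdot)$ for the sum of the entries of a vector or matrix, and $|b|_1=\sum_j|b_j|$. The regularization $R$ of \cite[Algorithm 1]{AP} first sets the negative off-diagonal entries of a real matrix to zero. It then changes the $i$th row $b$, for each $i$, in one of two ways:
\begin{itemize}
\item \emph{diagonal adjustment:} replace $b_i$ by $b_i-s(b)$;
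\item \emph{weighted adjustment:} replace every $b_j$ by $b_j-\rho(b)|b_j|$, where $\rho(b)=s(b)/|b|_1$ and $\rho(0)=0$.
\end{itemize}
Both choices give zero row sums. Since $|\rho|\le1$, both keep the off-diagonal entries nonnegative. Hence $R$ always returns a generator, and it leaves generators unchanged.

For a family $V=(V_\ell)_{\ell\in\cL}$ of real matrices, let $A(V_\ell)$ be $V_\ell$ with each row divided by its sum. Let $\cO$ be the set of families in which all row sums are positive and all $A(V_\ell)$ belong to $\cD$. Define
\begin{equation}\label{eq:Psi}
\Psi(V)=\sum_{\ell\in\cL}\frac{s(V_\ell)}{\sum_{\ell'\in\cL}s(V_{\ell'})}\,
\exp\big\{\ell^{-1}R\big(\log A(V_\ell)\big)\big\},\qquad V\in\cO.
\end{equation}
The aggregated estimator of \cite{AP} is
\[
\widehat P(z;c)=\Psi\big(\widehat U(z;c)\big).
\]
Outside $\cO$, where the procedure is undefined, we let $\Psi$ be the identity matrix $I$. This convention does not affect the asymptotic rate (Remark \ref{rem:inter}).

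\section{Theoretical grounds}\label{sec:theory}

We call a function on $\cZ$ \emph{smooth} if, for each $z_d$, it is twice continuously differentiable in $z_c$ up to the boundary. The norm $\|\cdot\|$ of a matrix or a family of matrices is its largest entry in absolute value. Another norm would change only the constants in the rates.

\begin{assumption}\label{as:reg}
\begin{enumerate}[I)]
\item $\cZ=\cZ_c\times\cZ_d$, where $\cZ_c$ is a compact hyperrectangle and $\cZ_d$ is finite.
\item $Z$ has a smooth density $f$ with respect to Lebesgue measure times counting measure. The functions $g_\ell(i,j;z)=\PP_z(Y_0=i,\tau_1=\ell,Y_1=j)$ are smooth.
\item $f(z)\,\PP_z(Y_0=i,\tau_1=\ell)>0$ for all $i$, $\ell\le L$ and $z\in\cZ$.
\item $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. Moreover, $\alpha=1/(p+4)$, $0\le\beta\le1$ and $c\in[\underline c,\overline c]\subset(0,\infty)$.
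\end{enumerate}
\end{assumption}

These are the conditions of \cite[Assumption 7]{AP}, with the exponent $\alpha$ of their main theorem. We need them only for the first transition, and we allow a wider range of $\beta$. For $\epsilon>0$, let $\cZ_\epsilon$ be the set of $z\in\cZ$ such that $z_c$ is at distance at least $\epsilon$ from the boundary of $\cZ_c$. Put
\[
r_N=N^{-2/(p+4)}\sqrt{\log N}.
\]

\subsection{Uniform consistency of the count matrix estimator}

The target of $\widehat U$ is the family $U=(U_\ell)_{\ell\in\cL}$ of count densities $U_\ell(z)=f(z)\,\EE_z W_\ell$. The Markov structure enters only through the following lemma.

\begin{lemma}\label{lem:mean}
Under Assumptions \ref{as:model}, \ref{as:data} and \ref{as:reg}, each $U_\ell$ is smooth, and $U_\ell(z)_{ij}=d_\ell(i;z)P^\ell(z)_{ij}$ with $d_\ell(i;z)>0$. In particular, $A(U_\ell(z))=P^\ell(z)$.
\end{lemma}

\begin{remark}
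The restriction $\tau_1\le L$, taken from \cite{AP}, serves only to make two sums finite in the proof of Lemma \ref{lem:mean}. The same proof allows unbounded gaps if the probabilities $\PP_z(Y_0=i)$ are smooth and recording stops at the latest with the first gap longer than $L$. This is the case in the simulations of \cite{AP}.
\end{remark}

\begin{proposition}\label{prop:counts}
Let Assumptions \ref{as:model}, \ref{as:data} and \ref{as:reg} hold. Fix $\epsilon>0$ and put
\[
\Delta_N=\sup_{c\in[\underline c,\overline c]}\ \sup_{z\in\cZ_\epsilon}\|\widehat U(z;c)-U(z)\|.
\]
There is a constant $C$ such that $\EE\big[N^{\Delta_N/r_N}\big]\le N^C$ for all large $N$.
\end{proposition}

\subsection{Uniform consistency of the transition matrix estimator}

By Lemma \ref{lem:mean} and Assumption \ref{as:spec}, $U(z)\in\cO$ for all $z\in\cZ$. The population version of the estimator is therefore
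\begin{equation}\label{eq:Pstar}
P^*(z):=\Psi(U(z))=\sum_{\ell\in\cL}\pi_\ell(z)\exp\big\{\ell^{-1}R\big(\log P^\ell(z)\big)\big\},
\end{equation}
where the weights $\pi_\ell(z)$ are proportional to $s(U_\ell(z))$ and sum to one. The next result is deterministic, and it does not require $V$ to be close to $U(z)$.

\begin{proposition}\label{prop:stab}
Under Assumptions \ref{as:model} to \ref{as:reg}, with either adjustment, there is a constant $C$ such that
\[
\|\Psi(V)-P^*(z)\|\le C\,\|V-U(z)\|\qquad\text{for all $z\in\cZ$ and all families $V$.}
\]
\end{proposition}

Taking $V=\widehat U(z;c)$ gives the main result.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{as:model} to \ref{as:reg} hold and fix $\epsilon>0$. There are constants $C$ and $N_0$ such that, for all $N\ge N_0$ and $y\ge1$,
\begin{equation}\label{eq:tail}
\PP\Big(\sup_{c\in[\underline c,\overline c]}\ \sup_{z\in\cZ_\epsilon}
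\|\widehat P(z;c)-P^*(z)\|>Cy\,r_N\Big)\le N^{-y}.
\end{equation}
If \eqref{eq:E} holds, then $P^*=P$ and
\begin{equation}\label{eq:rate}
\sup_{c\in[\underline c,\overline c]}\ \sup_{z\in\cZ_\epsilon}
\|\widehat P(z;c)-P(z)\|=O_\PP\Big(N^{-2/(p+4)}\sqrt{\log N}\Big).
\end{equation}
With or without \eqref{eq:E}, the rate \eqref{eq:rate} holds if and only if $P^*=P$ on $\cZ_\epsilon$, and it then holds almost surely as well.
\end{corollary}

\begin{remark}\label{rem:false}
The numbered assumptions of \cite{AP} alone do not imply \eqref{eq:rate}. For all $z$, take
\begin{equation}\label{eq:example}
P(z)=P=\frac14\begin{pmatrix}3&1&0\\1&2&1\\0&1&3\end{pmatrix}.
\end{equation}
This matrix is irreducible and aperiodic, with eigenvalues $1$, $3/4$ and $1/4$. Start the chain from the uniform law. Let $Z$ be uniform on $[0,1]$ and the gaps uniform on $\{1,2,3\}$, independently of each other and of the chain. Use the observation window with $L=3$, and $\cL=\{2,3\}$. All those assumptions hold, but $P^*\ne P$, as shown in Appendix \ref{app:example}. By \eqref{eq:tail}, the estimator is inconsistent.
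\end{remark}

\begin{remark}\label{rem:inter}
The intermediate rates can be read off afterwards. The proof of Proposition \ref{prop:stab} applies to any map $\Phi$ that is locally Lipschitz on $\cO$, bounded or not, and gives
\[
\min\{1,\|\Phi(V)-\Phi(U(z))\|\}\le C\|V-U(z)\|.
\]
The choices $\Phi(V)=A(V_\ell)$ and $\Phi(V)=\ell^{-1}R(\log A(V_\ell))$, $\ell\in\cL$, give the rate $r_N$ for the estimated powers and generators. Taking for $\Phi$ the indicator of $\cO$ shows that, almost surely for large $N$, $\widehat U(z;c)\in\cO$ for all $c\in[\underline c,\overline c]$ and $z\in\cZ_\epsilon$.
\end{remark}

\section{Conclusions}

The estimator of \cite{AP} inherits the uniform rate of the smoothed counts because it is a bounded function of them that is Lipschitz near their limits. Embeddability plays no part in the rate and serves only to identify the limit as $P$. Since Proposition \ref{prop:stab} is deterministic, it applies unchanged to other estimators of the count densities, such as batch or boundary-corrected ones.

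\appendix
\section{Appendix}

Below, $C$ denotes a constant that may change from line to line. It may depend on the model, $K$, $\underline c$, $\overline c$ and $\epsilon$, but not on $N$, $m$, $z$, $c$ or the sample.

\subsection{Exponential, logarithm and regularization of matrices}\label{app:matrix}

The exponential is continuously differentiable. If $G$ is a generator, choose $a$ such that $G+aI$ has nonnegative entries. Then
\begin{equation}\label{eq:exp}
e^{tG}=e^{-ta}\sum_{n\ge0}t^n(G+aI)^n/n!,\qquad t>0,
\end{equation}
has nonnegative entries. Its rows sum to one because those of $G$ sum to zero, so it is stochastic.

A real matrix $A$ belongs to $\cD$ exactly when $I+t(A-I)$ is invertible for all $t\in[0,1]$. As $[0,1]$ is compact, $\cD$ is open. For $A\in\cD$, by \cite[Theorem 11.1]{Higham},
\[
\log A=\int_0^1(A-I)\,[I+t(A-I)]^{-1}\,dt.
\]
Hence $\log$ is real and, by differentiation under the integral sign, continuously differentiable on $\cD$.

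The map $R$ is Lipschitz. This is clear for the truncation and for the diagonal adjustment. For the weighted adjustment, use the identity
\[
|b'|_1\{\rho(b)-\rho(b')\}=\rho(b)\big(|b'|_1-|b|_1\big)+s(b-b').
\]
Since $|\rho|\le1$, it gives
\[
\sum_j\big|\rho(b)|b_j|-\rho(b')|b_j'|\big|
\le|b-b'|_1+|b'|_1\,|\rho(b)-\rho(b')|\le3|b-b'|_1 .
\]

\subsection{Facts on the non-embeddable example}\label{app:example}

The matrix \eqref{eq:example} is symmetric and positive definite, so $\log P^\ell=\ell\log P$. Since $R(\ell B)=\ell R(B)$, formula \eqref{eq:Pstar} gives $P^*=e^G$ for the generator $G=R(\log P)$. By \eqref{eq:exp}, $e^G$ and $e^{2G}$ have the same zero entries. But $P_{13}=0$ and $(P^2)_{13}=1/16$, so $P\ne e^G$. This obstruction to embeddability is classical; see \cite[Lemma 2]{Davies}.

\subsection{Proofs of the results}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
In $\EE_zW_\ell$, replace $\one\{M\ge k\}$ by $a_k(H_k)$, and then condition on $(H_k,Y_{k-1})$. By \eqref{eq:model}, the stated factorization holds with
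\[
d_\ell(i;z)=f(z)\sum_{k=1}^L\EE_z\big[a_k(H_k)\one\{Y_{k-1}=i,\tau_k=\ell\}\big].
\]
The term $k=1$ is positive, because $a_1=1$.

The function $\mu_i(z)=\PP_z(Y_0=i)=\sum_{\ell\le L}\sum_jg_\ell(i,j;z)$ is smooth and positive. So the one-step probabilities \eqref{eq:model}, which equal $g_\ell(i,j;z)/\mu_i(z)$, are smooth, and they vanish for $\ell>L$. Summing over the finitely many possible histories shows that each entry of $\EE_zW_\ell$ is a polynomial in these probabilities and the $\mu_i(z)$. Thus $U_\ell$ is smooth.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counts}]
There are finitely many choices of $(\ell,i,j,z_d)$, so it suffices to treat one of them. Write $x=z_c$. Let $u(x)=U_\ell(x,z_d)_{ij}$, extended by zero outside $\cZ_c$, and let $J_m=(W_{m,\ell})_{ij}\one\{Z_{m,d}=z_d\}\in[0,L]$. The parameter $\theta=(x,c)$ ranges over a compact box $\Theta\subset\mathbb R^{p+1}$. By decreasing $\epsilon$ and increasing $\overline c$, we may assume that its sides have positive length. Put $\lambda=(\log N)/r_N=N^{2\alpha}\sqrt{\log N}$ and
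\[
\xi_m(\theta)=J_m\,h_m^{-p}\bK\Big(\frac{Z_{m,c}-x}{h_m}\Big)-u(x),
\qquad F(\theta)=\lambda\sum_{m=1}^N\omega_m\xi_m(\theta).
\]
We must show that $\EE\exp(\max_\Theta|F|)\le N^C$.

The first term of $\xi_m$ is nonnegative, is at most $CN^{\alpha p}$, and has mean $\int\bK(v)u(x+h_mv)\,dv\le\sup u$. Hence $\EE|\xi_m|\le2\sup u$, and
\begin{equation}\label{eq:moments}
|\xi_m|\le CN^{\alpha p},\qquad \EE\xi_m^2\le CN^{\alpha p},\qquad
|\EE\xi_m|\le Ch_m^2\le Cm^{-2\alpha}.
\end{equation}
For $h_m\le\epsilon$, the last bound follows from Taylor's formula, since $u$ is smooth and $\bK$ is symmetric. For $h_m>\epsilon$, it follows from $\EE|\xi_m|\le2\sup u$.

Since $\sum_{n\le N}(n/N)^\beta\ge\sum_{n\le N}n/N\ge N/2$, we have $\omega_m\le2/N$. Also $\alpha p-1=-4\alpha$. So $|\lambda\omega_m\xi_m|\le C\lambda N^{-4\alpha}\le1$ for large $N$. Now use $e^t\le1+t+t^2$ on $[-1,1]$, independence, \eqref{eq:moments} and $\sum_{m\le N}m^{-2\alpha}\le\int_0^Nt^{-2\alpha}dt$. For every $\theta$, this gives
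\begin{equation}\label{eq:mgf}
\begin{split}
\log\EE e^{\pm F(\theta)}
&\le\sum_{m=1}^N\big(\lambda\omega_m|\EE\xi_m|+\lambda^2\omega_m^2\EE\xi_m^2\big)\\
&\le C\lambda N^{-2\alpha}+C\lambda^2N^{-4\alpha}\le C\log N.
\end{split}
\end{equation}

The kernel is Lipschitz, $\cZ_c$ is bounded and $c\ge\underline c$. Hence each $\xi_m$ is Lipschitz on $\Theta$, for the maximum norm, with constant $CN^{\alpha(p+1)}$. The Lipschitz constant of $F$ is then at most $CN^{1-\alpha}\sqrt{\log N}\le N$ for large $N$. It follows that $|F|\ge\max_\Theta|F|-1$ at all points of $\Theta$ within distance $1/N$ of a maximizer of $|F|$. For large $N$, these points fill a volume of at least $N^{-(p+1)}$. By Fubini's theorem and \eqref{eq:mgf},
\[
\EE\exp\Big(\max_\Theta|F|\Big)
\le e\,N^{p+1}\int_\Theta\EE\big[e^{F(\theta)}+e^{-F(\theta)}\big]\,d\theta\le N^C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
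By Appendix \ref{app:matrix}, the set $\cO$ is open, and \eqref{eq:Psi} is built from continuously differentiable maps and the Lipschitz map $R$. So $\Psi$ is locally Lipschitz on $\cO$. Moreover, every value of $\Psi$ is a stochastic matrix.

If the claim were false, there would be $z_n\in\cZ$ and families $V^{(n)}$ with
\[
n\,\|V^{(n)}-U(z_n)\|<\|\Psi(V^{(n)})-\Psi(U(z_n))\|\le1.
\]
Along a subsequence, $z_n\to z\in\cZ$. Since $U$ is continuous, both $U(z_n)$ and $V^{(n)}$ then tend to $U(z)\in\cO$. But $\Psi$ is Lipschitz near $U(z)$, which contradicts the first inequality for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Proposition \ref{prop:counts} and Markov's inequality give $\PP(\Delta_N>(C+y)r_N)\le N^{-y}$. By Proposition \ref{prop:stab}, the supremum in \eqref{eq:tail} is at most $C\Delta_N$. This proves \eqref{eq:tail}. That supremum is therefore $O_\PP(r_N)$, and it is almost surely $O(r_N)$ by the Borel--Cantelli lemma with $y=2$.

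If $P^*=P$ on $\cZ_\epsilon$, this is \eqref{eq:rate}. Otherwise $\widehat P(z;c)\to P^*(z)\ne P(z)$ at some $z\in\cZ_\epsilon$, and \eqref{eq:rate} fails. Finally, under \eqref{eq:E}, the map $R$ fixes $\log P^\ell(z)$ and each exponential in \eqref{eq:Pstar} equals $P(z)$. Hence $P^*=P$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} D. Aurouet and V. Patilea. Discrete-time Markov chains with random observation times. arXiv:2505.12971, 2025.

\bibitem{BCER} F. Barsotti, Y. De Castro, T. Espinasse, and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. \emph{Statist. Probab. Lett.}, 94:98--105, 2014.

\bibitem{Davies} E. B. Davies. Embeddable Markov matrices. \emph{Electron. J. Probab.}, 15:1474--1486, 2010. Numbering as in arXiv:1001.1693.

\bibitem{EM} U. Einmahl and D. M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.}, 33:1380--1403, 2005.

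\bibitem{EPS} M. Escobar-Bach, A. Popier, and M. Sahin. Multi-state model with temporal-consistent survival analysis for homogeneous Markov chains. arXiv:2605.18358, 2026.

\bibitem{GRR} A. M. Garsia, E. Rodemich, and H. Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.}, 20:565--578, 1970.

\bibitem{GTV} G. Gavrilopoulos, S. Trevezas, and I. Votsi. Matrix asymptotic calculus for plug-in maximum likelihood estimators in finite Markov chains. arXiv:2607.17161, 2026.

\bibitem{Higham} N. J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem{IRW} R. B. Israel, J. S. Rosenthal, and J. Z. Wei. Finding generators for Markov chains via empirical transition matrices, with applications to credit ratings. \emph{Math. Finance}, 11:245--265, 2001.

\bibitem{KS} A. Kreinin and M. Sidelnikova. Regularization algorithms for transition matrices. \emph{Algo Research Quarterly}, 4:23--40, 2001.

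\bibitem{MPT} A. Mokkadem, M. Pelletier, and B. Thiam. Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429, 2006.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
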